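\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{frontmatter}
\title{Near-Optimality of Dyadic Bridge Coupling and its Application to Non-convex Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We construct one coupling of all Markov chains of length $N$ that have densities with respect to a given measure, the dyadic bridge coupling (DBC). Under it, every pair of chains disagrees at most $O(\log N)$ times as often as under the best coupling of that pair. The order $\log N$ cannot be improved.
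As an application, we couple the Langevin dynamics of all smooth dissipative potentials on the whole time axis. If two gradients differ by $\delta$, then the trajectories coincide on any given unit time interval except with probability $O((\beta+d)^4\delta)$, where $\beta$ is the inverse temperature and $d$ is the dimension. The corresponding constants for reflection-type couplings are exponential, and we prove that this is unavoidable for every co-adapted coupling. There are two potentials whose dynamics are identical under the DBC, and at distance of order one under every co-adapted coupling, in each case for all but an exponentially small fraction of the time.
\end{abstract}
\begin{keyword}
Coupling; Markov Process; Ornstein Distance; Langevin Dynamics; Non-convex Optimization
\end{keyword}
\end{frontmatter}

\section{Introduction}

Every coupling of two stochastic processes gives an upper bound on the distance between their laws. When the bound is poor, one would like to know whether the laws are really far apart or the coupling was badly chosen. We study this question for Markov processes, and in particular for the Langevin dynamics
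\begin{align}\label{LSDE}
dX^F_t=-\nabla F(X^F_t)dt+\sqrt{2/\beta}\,dW_t,\qquad X^F_0=x_0\in\R^d,
\end{align}
with a non-convex potential $F$.

The standard tool for (\ref{LSDE}) is the reflection coupling of \cite{LR}, which yields contraction rates without convexity \cite{Eb,EGZ}. For two different potentials $F$ and $G$, it is replaced by the sticky coupling of \cite{EZ} or by the approximate reflection coupling (ARC) of Suzuki \cite{Su}. The ARC bounds the distance between $X^F_t$ and $X^G_t$, uniformly in $t$, by a constant times the difference of the gradients. If $F$ and $G$ are empirical losses of two samples of size $n$ that differ in one point, this is a bound of order $n^{-1}$.

However, the constant is exponential in $\beta+d$. Exponential constants also appear in the time-uniform stability bounds of \cite{RRT,FR,Zhu}. The bound of order $n^{-1}$ in \cite{Mou} avoids them but grows with time, and the time-uniform generalization bound of \cite{Harel} has order $\sqrt{\beta/n}$ and provides no coupling. The reflection-type couplings are all co-adapted, that is, they are built forward in time with no knowledge of the future. These works leave open how far such couplings are from the best one, and how a nearly best one can be found.

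In this paper, we answer both questions. We generate trajectories from coarse time scales to fine ones. Once $X_{t-h}$ and $X_{t+h}$ are known, $X_t$ is drawn from its conditional law, using randomness that is shared by all processes. A discrepancy created at this step is confined to $(t-h,t+h)$, so each fixed time is exposed to only one possible error per scale. We call the result the dyadic bridge coupling (DBC).

The first main result, Theorem \ref{Main1}, states that the DBC is optimal up to a logarithmic factor for all pairs of Markov chains at once, and that no simultaneous coupling has a factor of smaller order. As a corollary, two-time marginals determine Ornstein's $\bar d$-distance between stationary Markov chains up to the logarithm of the mixing time. The second main result, Theorem \ref{Main2}, replaces the exponential constant of the ARC by a polynomial one, under the dissipativity and smoothness conditions of \cite{Su}. The third, Theorem \ref{Main3}, shows that no co-adapted coupling can do this.

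The ingredients of the construction are known. Midpoint sampling goes back to L\'evy's construction of Brownian motion and underlies the strong approximation of \cite{KMT}. Sampling many distributions from shared randomness is taken from \cite{KT,AS}, and recursive random pivots were used in \cite{KY} to stabilize dynamic programming. Simultaneous couplings that are nearly optimal for every pair are studied in \cite{LA}. For arbitrary laws on $\{0,1\}^N$, they must lose a factor of order $N$, by the non-embeddability theorem of \cite{KN}. Thus, the Markov property is essential in Theorem \ref{Main1}. For the $\bar d$-distance, Markovian joinings need not be optimal \cite{El}, although they can be optimized efficiently \cite{OMN}, and the classical bound of \cite{Ma} loses the mixing time itself. The inefficiency of Markovian couplings of two copies of one process is studied in \cite{BK,KR}.

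Section \ref{SecMain} states the results. Section \ref{SecFirst} constructs the DBC and proves Theorem \ref{Main1}. Sections \ref{SecUpper} and \ref{SecLower} prove Theorems \ref{Main2} and \ref{Main3}. Standard estimates are collected in the Appendix.

\section{Main Result}\label{SecMain}

The first result uses the following notation. $\X$ is a Polish space with a $\sigma$-finite measure $\nu$, and $\T$ is $\{1,\dots,N\}$ or $\N=\{1,2,\dots\}$. Let $\mathcal M(\T)$ be the set of laws of $\X$-valued Markov chains indexed by $\T$ whose finite-dimensional distributions have densities with respect to powers of $\nu$. The chains need not be time-homogeneous. If $\X$ is countable and $\nu$ is the counting measure, every Markov chain is included. We write $\Pi(\mu,\mu')$ for the set of couplings of $\mu$ and $\mu'$, and $\|\lambda-\lambda'\|_\TV=\sup_B|\lambda(B)-\lambda'(B)|$. For $\T=\{1,\dots,N\}$, the least possible expected number of disagreements is
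\[
\mathcal W_H(\mu,\mu')=\inf_{\gamma\in\Pi(\mu,\mu')}\sum_{t=1}^N\gamma(x_t\neq x'_t).
\]

\begin{thm}\label{Main1}
Let $\T=\{1,\dots,N\}$.
\begin{itemize}
\item[(1)] There are random paths $X^\mu$, $\mu\in\mathcal M(\T)$, on one probability space such that $X^\mu$ has law $\mu$ and
\begin{align}\label{Pointwise}
\PP(X^\mu_t\neq X^{\mu'}_t)\leq26\sum_{s=1}^N\frac{\gamma(x_s\neq x'_s)}{1+|t-s|}
\end{align}
for all $\mu,\mu'\in\mathcal M(\T)$, $\gamma\in\Pi(\mu,\mu')$ and $t\in\T$. In particular,
\[
\sum_{t=1}^N\PP(X^\mu_t\neq X^{\mu'}_t)\leq26(1+2\log N)\,\mathcal W_H(\mu,\mu').
\]
\item[(2)] Let $N=2^J$ and let $\X=\{0,1\}^J$ carry the counting measure. For any random paths $X^\mu$ with laws $\mu\in\mathcal M(\T)$ on one probability space, there are $\mu$ and $\mu'$ such that
\[
\mathcal W_H(\mu,\mu')\leq1,\qquad\sum_{t=1}^N\PP(X^\mu_t\neq X^{\mu'}_t)\geq\frac14\log_2N.
\]
\end{itemize}
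\end{thm}

For a finite set $\Gamma\subset\T$, let $\Delta(\Gamma)$ be the total variation distance between the marginals of $\mu$ and $\mu'$ on $\Gamma$, with $\Delta(\emptyset)=0$. For stationary laws, Ornstein's distance $\bar d(\mu,\mu')$ is the limit of $N^{-1}\mathcal W_H$ between their marginals on $\{1,\dots,N\}$.

\begin{cor}\label{Ornstein}
Let $\mu$ and $\mu'$ be laws of stationary Markov chains on a countable set. Suppose that the transition matrix $K$ of $\mu$ satisfies $\|K^{2^J}(x,\cdot)-K^{2^J}(y,\cdot)\|_\TV\leq1/4$ for all $x,y$. Then, with $\Delta_*=\max_{0\leq j\leq J}\Delta(\{1,1+2^j\})$,
\[
\tfrac12\Delta_*\leq\bar d(\mu,\mu')\leq(16+12J)\Delta_*.
\]
\end{cor}

On a finite state space, $\Delta_*$ is obtained by squaring each transition matrix $J$ times.

\begin{rem}
Theorem \ref{Main1} applies to SDEs with Lipschitz drifts and a common non-degenerate additive noise. Take as the $k$-th state the pair consisting of $X_k$ and the path on $[k-1,k]$ minus its linear interpolation. By Girsanov's theorem, this chain has densities when $\nu$ is the product of the Lebesgue measure and the law of the bridge of the noise. The theorem also applies to the iterates of stochastic gradient Langevin dynamics, simultaneously for all samples, step sizes and batch sizes.
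\end{rem}

Next, we turn to (\ref{LSDE}) on the whole time axis. We use the conditions on the potential imposed in \cite{Su}, and $|\cdot|$ denotes the Euclidean norm.

\begin{assu}\label{Assum}
For constants $m,M>0$ and $b,A\geq0$, the function $F\in C^1(\R^d;\R)$ satisfies $|\nabla F(0)|\leq A$ and
\[
\langle\nabla F(x),x\rangle\geq m|x|^2-b,\qquad|\nabla F(x)-\nabla F(y)|\leq M|x-y|,\qquad x,y\in\R^d.
\]
The set of such $F$ is denoted by $\mathcal C(m,b,M,A)$.
\end{assu}

We write $f=O_\alpha(g)$ if $f\leq C_\alpha g$ with $C_\alpha$ depending only on $\alpha$, and set
\[
\|\nabla F-\nabla G\|_*=\sup_{x\in\R^d}\frac{|\nabla F(x)-\nabla G(x)|}{1+|x|},\qquad\Lambda=d+\beta(1+b+A^2+|x_0|^2).
\]

\begin{thm}\label{Main2}
Fix $\beta>0$ and $x_0\in\R^d$. There are continuous processes $X^F$, $F\in\mathcal C(m,b,M,A)$, on one probability space such that each $X^F$ has the law of the solution of (\ref{LSDE}) and, for all $F$ and $G$ in this class,
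\begin{align}\label{Poly}
\sup_{t\geq0}\PP\big(X^F_s\neq X^G_s\text{ for some }s\in[t,t+1]\big)\leq O_{m,M}\big(\Lambda^4\|\nabla F-\nabla G\|_*\big).
\end{align}
\end{thm}

Suppose that all losses $\ell(\cdot;z)$ belong to $\mathcal C(m,b,M,A)$. If $F$ and $G$ are the empirical losses of two samples of size $n$ that differ in one point, then $\|\nabla F-\nabla G\|_*\leq2(M+A)/n$. Hence, the two training trajectories are identical except for an expected fraction $O_{m,M,A}(\Lambda^4/n)$ of the time, however long the training lasts. The theorem also controls distances. If $p\leq1$ bounds the left-hand side of (\ref{Poly}), then H\"older's inequality and Lemma \ref{Moments} give
\[
\sup_{t\geq0}\E|X^F_t-X^G_t|\leq O_{m,M}\big(p\sqrt{(\Lambda+\log(1/p))/\beta}\big).
\]

We call a coupling $(X,Y)$ of two Markov processes \emph{co-adapted} if there is a filtration with respect to which each of them is Markov with its own transition semigroup. For SDEs, this holds when both driving noises are Brownian motions in a common filtration. The synchronous, reflection and sticky couplings are co-adapted. So are the weak limits of the ARC, because the martingale argument in Section 3.2 of \cite{Su} remains valid for test functionals of both paths.

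\begin{thm}\label{Main3}
There are absolute constants $M,C_0,C$ with the following property. For every even $d$, there are $F,G\in\mathcal C(1,C_0d,M,0)$ with $\|\nabla F-\nabla G\|_*\leq M2^{-d/8}$ such that, for all $\beta\geq C_0d$ and $x_0\in\R^d$, every co-adapted coupling $(X,Y)$ of the solutions of (\ref{LSDE}) for $F$ and $G$ satisfies
\begin{align}\label{Separation}
\limsup_{T\to\infty}\frac1T\int_0^T\PP\Big(|X_t-Y_t|\leq\frac1{200}\Big)dt\leq C2^{-d/8}.
\end{align}
\end{thm}

For this pair, take $\beta=C_0d$ and $x_0=0$. Theorem \ref{Main2} gives $\PP(X^F_t\neq X^G_t)=O(d^82^{-d/8})$ for all $t$. In contrast, for large $d$, a bound $\sup_t\E|X_t-Y_t|\leq K\|\nabla F-\nabla G\|_*$ for a co-adapted coupling forces $K$ to be at least of order $2^{d/8}$.

We have not optimized the exponent in (\ref{Poly}). That bound concerns a change of the potential, and we do not claim polynomial constants for the discretization and mini-batch errors treated in \cite{Su}. For diffusions, the DBC uses exact bridge laws, and we do not claim that it can be simulated efficiently.

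\section{Proof of First Main Result}\label{SecFirst}

We first recall how to sample all densities from one source of randomness. We then apply this device along a randomly shifted dyadic grid and add up the errors over the scales.

\subsection{Auxiliary lemmas}

The following lemma is the shared sampling of \cite{KT,AS}, together with a weighted version.

\begin{lem}\label{Shared}
There is a random element $\Xi$ such that each probability density $p$ with respect to $\nu$ determines a random variable $\xi_p=\xi(p,\Xi)$ with density $p$ and the following property. For densities $p,q$ at total variation distance $\epsilon$ and a function $w\geq0$ integrable for both,
\begin{align}
\PP(\xi_p\neq\xi_q)&\leq2\epsilon,\label{Shared1}\\
\E[w(\xi_p)+w(\xi_q);\,\xi_p\neq\xi_q]&\leq\int w|p-q|d\nu+2\epsilon\int wp\,d\nu.\label{Shared2}
\end{align}
\end{lem}

\begin{proof}
Let $\Xi$ be a Poisson process on $\X\times(0,\infty)^2$ with intensity $\nu(dx)\,du\,dr$. Among its points $(x,u,r)$ with $u<p(x)$, take the one with the least $r$ and put $\xi_p=x$. Then $\xi_p$ has density $p$. The first point with $u<(p\vee q)(x)$ has $(x,u)$ uniformly distributed on a region of measure $1+\epsilon$. If it satisfies $u<(p\wedge q)(x)$, it is selected for both $p$ and $q$. Hence,
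\[
\PP(\xi_p=\xi_q\in B)\geq\frac1{1+\epsilon}\int_Bp\wedge q\,d\nu.
\]
Both claims follow, since $\int p\wedge q\,d\nu=1-\epsilon$ and $p+q-2(p\wedge q)=|p-q|$.
\end{proof}

If $p$ depends measurably on a parameter, then $\xi(p,\Xi)$ is jointly measurable.

\begin{lem}\label{Kernels}
For probability measures $\lambda,\lambda'$ and probability kernels $K,K'$,
\begin{align}
\int\|K(x,\cdot)-K'(x,\cdot)\|_\TV\,\lambda(dx)&\leq2\|\lambda\otimes K-\lambda'\otimes K'\|_\TV,\label{Ker1}\\
\|\lambda\otimes K-\lambda'\otimes K'\|_\TV&\leq\|\lambda-\lambda'\|_\TV+\int\|K(x,\cdot)-K'(x,\cdot)\|_\TV\,\lambda(dx).\label{Ker2}
\end{align}
\end{lem}

\begin{proof}
The integral equals $\|\lambda\otimes K-\lambda\otimes K'\|_\TV$, and
$\|\lambda\otimes K'-\lambda'\otimes K'\|_\TV=\|\lambda-\lambda'\|_\TV\leq\|\lambda\otimes K-\lambda'\otimes K'\|_\TV$.
Apply the triangle inequality.
\end{proof}

\subsection{Construction of the DBC}

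Fix an integer $J\geq0$, called the depth. Let $S$ be uniform on $\{1,\dots,2^J\}$, and let $\Xi_t$, $t\in\T$, be copies of $\Xi$, all independent. The \emph{level} of $t\in\T$ is the largest $j\leq J$ with $t\equiv S\pmod{2^j}$. The set of \emph{parents} of $t$ is
\[
\mathrm{pa}(t)=\begin{cases}\{t-2^j,t+2^j\}\cap\T,&\text{if $t$ has level }j<J,\\ \{t-2^J\}\cap\T,&\text{if $t$ has level }J.\end{cases}
\]
For $\mu\in\mathcal M(\T)$, let $p^\mu_t(\cdot\mid x_{\mathrm{pa}(t)})$ be a conditional density of $x_t$ given $x_{\mathrm{pa}(t)}$ under $\mu$, defined for all values of $x_{\mathrm{pa}(t)}$. The DBC of depth $J$ is given by the recursion
\begin{align}\label{DBC}
X^\mu_t=\xi\big(p^\mu_t(\cdot\mid X^\mu_{\mathrm{pa}(t)}),\,\Xi_t\big).
\end{align}
The times of level $J$ are treated first, from left to right, followed by the levels $J-1,\dots,0$.

Given $S$, the path $X^\mu$ has law $\mu$. Indeed, the values at level $J$ have the correct joint law by the Markov property. For $j<J$, the times of level greater than $j$ cut $\T$ into gaps. Each gap contains at most one time of level $j$, whose parents are the ends of the gap. Under $\mu$, given the values at the higher levels, the gaps are independent and each depends only on its ends. The claim follows by induction on the level.

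Fix $t\in\T$, let $a_j$ be the largest integer not exceeding $t$ with $a_j\equiv S\pmod{2^j}$, and put
\[
\Gamma_j=\{a_j,a_j+2^j\}\cap\T\quad(0\leq j\leq J),\qquad\Gamma_j^+=\{a_j,a_j+2^{j-1},a_j+2^j\}\cap\T\quad(1\leq j\leq J).
\]
Thus, $\Gamma_0=\{t,t+1\}\cap\T$.

\begin{prop}\label{Scales}
For $X=X^\mu$ and $X'=X^{\mu'}$, we have
\[
\PP(X_{\Gamma_0}\neq X'_{\Gamma_0}\mid S)\leq\PP(X_{\Gamma_J}\neq X'_{\Gamma_J}\mid S)+4\sum_{j=1}^J\Delta(\Gamma_j^+).
\]
\end{prop}

\begin{proof}
We condition on $S$. Suppose that the paths agree on $\Gamma_J$ but not on $\Gamma_0$. Since $\Gamma_{j-1}\subset\Gamma_j^+$, there is $j\geq1$ such that they agree on $\Gamma_j$ and differ at $c=a_j+2^{j-1}\in\T$. The set of parents of $c$ is $\Gamma_j$, and $\Xi_c$ is independent of $(X_{\Gamma_j},X'_{\Gamma_j})$. By (\ref{Shared1}) and (\ref{Ker1}), this event has probability at most
\[
2\,\E\big\|p^\mu_c(\cdot\mid X_{\Gamma_j})-p^{\mu'}_c(\cdot\mid X_{\Gamma_j})\big\|_\TV\leq4\Delta(\Gamma_j^+).\qedhere
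\]
\end{proof}

\subsection{Proof of Theorem \ref{Main1}}

(1) Take $J=\lceil\log_2N\rceil$. At most one time has level $J$, and it has no parent. Thus, the first term in Proposition \ref{Scales} is at most $2\Delta(\Gamma_J)$. Put $\gamma_s=\gamma(x_s\neq x'_s)$. Since $\Delta(\Gamma)\leq\sum_{s\in\Gamma}\gamma_s$, averaging over $S$ gives
\[
\PP(X_t\neq X'_t)\leq\sum_{s=1}^N\gamma_s\Big(2\PP(s\in\Gamma_J)+4\sum_{j=1}^J\PP(s\in\Gamma_j^+)\Big).
\]
Let $r=|t-s|$. We have $\PP(s\in\Gamma_J)\leq2^{-J}\leq1/(1+r)$. The event $s\in\Gamma_j^+$ requires both $r\leq2^j$ and $s\equiv S\pmod{2^{j-1}}$. Hence,
\[
\sum_{j=1}^J\PP(s\in\Gamma_j^+)\leq\sum_{j\geq1:\,2^j\geq r}2^{1-j}\leq\min\Big\{2,\frac4r\Big\}\leq\frac6{1+r}.
\]
This proves (\ref{Pointwise}). The second claim follows from $\sum_t(1+|t-s|)^{-1}\leq1+2\log N$.

(2) Partition $\T$ into consecutive blocks of length $2^j$, and let $I_j(t)$ be the block containing $t$. For a matrix $z=(z^j_t)\in\{0,1\}^{J\times N}$, let $\mu_z$ be the law of the path
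\begin{align}\label{Hard}
x^j_t=z^j_t\oplus\sigma_{I_j(t)},\qquad1\leq j\leq J,\quad t\in\T,
\end{align}
where the $\sigma_I$ are independent fair bits and $\oplus$ is addition modulo $2$. At each step, a coordinate is either updated deterministically or replaced by a fresh bit, so $\mu_z$ is Markov. If $z$ and $z'$ differ in at most one column, then using the same bits shows that $\mathcal W_H(\mu_z,\mu_{z'})\leq1$.

Almost surely, each of the given paths $X^{\mu_z}$ has the form (\ref{Hard}), with bits that we denote by $\sigma_I(z)$. Let $I$ be a block of length $2^j$. Flipping the entries $z^j_t$, $t\in I$, does not change $\mu_z$. It therefore leaves $X^{\mu_z}$ unchanged and flips $\sigma_I(z)$.

Now let $z$ be uniform and independent of the given paths, and let $z^{(t)}$ be $z$ with its $t$-th column resampled. Given the family of paths and the columns outside $I$, the bit $\sigma_I(z)$ has variance $1/4$. The Efron--Stein inequality gives
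\[
\sum_{t\in I}\PP\big(\sigma_I(z)\neq\sigma_I(z^{(t)})\big)\geq\frac12.
\]
If $\sigma_{I_j(t)}(z)\neq\sigma_{I_j(t)}(z^{(t)})$, then the paths for $z$ and $z^{(t)}$ differ throughout $I_j(t)\setminus I_{j-1}(t)$. These sets are disjoint for $j=1,\dots,J$ and have size $2^{j-1}$. For uniform $t$, the expected number of disagreements is thus at least $\sum_{j=1}^J2^{j-1}\cdot2^{-j}\cdot\frac12=J/4$. Some pair $(z,z^{(t)})$ attains at least this average.
\qed

\subsection{Proof of Corollary \ref{Ornstein}}

For any coupling $\gamma$ of the marginals on $\{1,\dots,N\}$, stationarity gives $\Delta(\{1,1+k\})\leq\gamma_t+\gamma_{t+k}$. Summing over $t\leq N-k$ and letting $N\to\infty$ proves the lower bound.

For the upper bound, use the DBC of depth $J$ on $\N$ and condition on $S$. Let $p_i$ be the probability of disagreement at $t_i=S+i2^J$, and let $K'$ be the transition matrix of $\mu'$. By (\ref{Shared1}) and (\ref{Ker1}), we have $p_0\leq2\Delta_*$ and
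\[
p_{i+1}\leq2\Big(\frac{p_i}4+\E\big\|K^{2^J}(X'_{t_i},\cdot)-(K')^{2^J}(X'_{t_i},\cdot)\big\|_\TV\Big)\leq\frac{p_i}2+4\Delta_*.
\]
Hence, $p_i\leq8\Delta_*$. The Markov property and Lemma \ref{Kernels} give $\Delta(\{r,s,t\})\leq\Delta(\{r,s\})+2\Delta(\{s,t\})$ for $r<s<t$, so $\Delta(\Gamma_j^+)\leq3\Delta_*$. Proposition \ref{Scales} yields $\PP(X_t\neq X'_t)\leq(16+12J)\Delta_*$ for all $t$.
\qed

\section{Polynomial Bounds for Langevin Dynamics with Different Potentials}\label{SecUpper}

In this section, we prove Theorem \ref{Main2}. The mixing time is at most $e^{O(\Lambda)}$, so the DBC needs only $O(\Lambda)$ levels. The main task is to bound the error at each level without using the rate of mixing. Here and in Appendix \ref{AppLangevin}, $C$ and $c$ denote positive constants that depend only on $m$ and $M$.

\subsection{Normalization}

We multiply the process by $\sqrt\beta$ and put $U(x)=\beta F(x/\sqrt\beta)$. Then (\ref{LSDE}) becomes $dX_t=-\nabla U(X_t)dt+\sqrt2\,dW_t$, where $\nabla U$ is $M$-Lipschitz and
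\begin{align}\label{ClassU}
\langle\nabla U(x),x\rangle\geq m|x|^2-\Lambda,\qquad|\nabla U(0)|^2\leq\Lambda,\qquad1\leq d\leq\Lambda.
\end{align}
These conditions are preserved under convex combinations. We denote the semigroup by $P^U_t$, its generator by $L$, and the Gibbs measure by $\pi_U(dx)\propto e^{-U(x)}dx$. Let
\[
w(x)=1+|x|^2/\Lambda,\qquad\|\lambda\|_w=\int w\,d|\lambda|.
\]
The new initial value, again written $x_0$, satisfies $w(x_0)\leq2$. If $U'$ corresponds to $G$ and $\delta=\sqrt2\|\nabla F-\nabla G\|_*$, then
\begin{align}\label{GradV}
|\nabla U'-\nabla U|^2\leq\delta^2\Lambda w.
\end{align}
Put $K_0=1+2/m$ and $\epsilon_0=1/(2K_0+6)$. By Lemmas \ref{Moments} and \ref{Mixing}, we can fix $J\leq C\Lambda$, independently of $U$, so that $\tau=2^J$ satisfies
\begin{align}\label{Tau}
P^U_\tau w\leq\epsilon_0w+K_0,\qquad\|P^U_\tau(x,\cdot)-P^U_\tau(y,\cdot)\|_w\leq\epsilon_0(w(x)+w(y)).
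\end{align}

\subsection{Bound on the difference between transition kernels}

The proof of the next proposition moves a derivative off the perturbation by an integration by parts, as in the stability theory of symmetric diffusion semigroups (see \cite{CQHZ}). The density of the process may have an exponentially large $L^2$-norm, but only the logarithm of this norm enters the bound.

\begin{prop}\label{Compare}
For $0\leq T\leq\tau$ and $x\in\R^d$,
\[
D_T(x):=\|P^U_T(x,\cdot)-P^{U'}_T(x,\cdot)\|_w\leq C\delta\Lambda^3w(x)^3.
\]
\end{prop}

\begin{proof}
It suffices to bound $|P^{U'}_Tf(x)-P^U_Tf(x)|$ for $f\in C_c^\infty$ with $|f|\leq w$. Mollifying the potentials at a small scale changes $m$, $\Lambda$ and $\delta$ by at most a factor of $2$, and the semigroups converge as the scale tends to $0$. We may therefore assume that $U$ and $U'$ are smooth, with bounded derivatives of every order at least two. We also normalize $V=U'-U$ by $V(0)=0$. Put $\kappa=\Lambda w(x)$.

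\medskip\noindent{\bf Step 1.} Linearization.

Let $U_\theta=U+\theta V$. Fix $\theta\in[0,1]$, and let $X$, $P_t$, $L$ and $\pi_\theta$ be the process started at $x$, the semigroup, the generator and the Gibbs measure for $U_\theta$. Put $u_t=P_{T-t}f$. Ito's formula gives
\[
P^{U_{\theta'}}_Tf(x)-P_Tf(x)=-(\theta'-\theta)\int_0^TP^{U_{\theta'}}_t\langle\nabla V,\nabla u_t\rangle(x)\,dt.
\]
Hence, $\frac d{d\theta}P^{U_\theta}_Tf(x)=-\mathcal I$, where
\[
\mathcal I=\int_0^T\E\langle\nabla V,\nabla u_t\rangle(X_t)\,dt,
\]
and it suffices to show $|\mathcal I|\leq C\delta\Lambda^3w(x)^3$. Since $u_t(X_t)$ is a martingale, Lemma \ref{Moments} yields
\begin{align}\label{Energy}
2\int_0^T\E|\nabla u_t(X_t)|^2dt\leq\E f(X_T)^2\leq Cw(x)^2.
\end{align}

\medskip\noindent{\bf Step 2.} Truncation.

Since $T\leq e^{C\Lambda}$, the exponential moment in Lemma \ref{Moments} provides $R$ with $R^2=C\kappa$ such that
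\[
T\sup_{t\geq0}\E[w(X_t);\,|X_t|\geq R]\leq1.
\]
Let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on $\{|y|\leq R\}$, vanishes on $\{|y|\geq2R\}$, and satisfies $|\nabla\chi|\leq2/R$. Put $V_1=\chi V$. By (\ref{GradV}), we have $|V(y)|\leq\delta|y|\sqrt{\Lambda w(y)}$, and so
\[
\|V_1\|_\infty\leq C\delta\kappa,\qquad|\nabla V_1|^2+|\nabla(V-V_1)|^2\leq C\delta^2\Lambda w.
\]
By the Cauchy--Schwarz inequality, (\ref{Energy}) and the choice of $R$, the contribution of $V-V_1$ to $\mathcal I$ is at most $C\delta\sqrt\Lambda\,w(x)$ in absolute value. Likewise, the contribution of $V_1$ from the times $t\leq1$ and $t\geq T-1$ is at most $C\delta\sqrt\kappa\,w(x)$. This completes the proof if $T\leq2$.

\medskip\noindent{\bf Step 3.} Integration by parts.

For $1\leq t\leq T-1$, let $\rho_t=P_{t-1}\rho_1$ be the density of $X_t$ with respect to $\pi_\theta$, which is smooth and positive. Since $V_1$ has compact support,
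\begin{align}\label{IBP}
\E\langle\nabla V_1,\nabla u_t\rangle(X_t)=-\int V_1\langle\nabla\rho_t,\nabla u_t\rangle\,d\pi_\theta-\int V_1\rho_t\,Lu_t\,d\pi_\theta.
\end{align}
Lemma \ref{Density} gives $\log\|\rho_1\|_{L^2(\pi_\theta)}\leq C\kappa$. By the entropy dissipation identity \cite[Section 5.2]{BGL} and Jensen's inequality,
\[
\int_1^T\!\!\int\frac{|\nabla\rho_t|^2}{\rho_t}\,d\pi_\theta\,dt\leq\int\rho_1\log\rho_1\,d\pi_\theta\leq\log\int\rho_1^2\,d\pi_\theta\leq C\kappa.
\]
Together with (\ref{Energy}) and the Cauchy--Schwarz inequality, this bounds the time integral of the first term on the right of (\ref{IBP}) by $C\delta\kappa^{3/2}w(x)$.

For the second term, let $q=2+\kappa$ and let $q'$ be the conjugate exponent. Interpolation between $L^1$ and $L^2$ gives $\|\rho_t\|_{L^{q'}(\pi_\theta)}\leq\|\rho_1\|_{L^2(\pi_\theta)}^{2/q}\leq C$. By Lemmas \ref{Stein} and \ref{Moments},
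\[
\|Lu_t\|_{L^q(\pi_\theta)}\leq\frac q{T-t}\|w\|_{L^q(\pi_\theta)}\leq\frac{C\kappa\,w(x)}{T-t}.
\]
By H\"older's inequality, the integral of the second term over $[1,T-1]$ is at most $C\delta\kappa^2w(x)\log T\leq C\delta\Lambda^3w(x)^3$ in absolute value. The earlier contributions obey the same bound.
\end{proof}

\subsection{Proof of Theorem \ref{Main2}}

We apply the DBC of depth $J$ to the processes observed at the times $1,2,\dots$, with $\nu$ the Lebesgue measure. Write $X$ and $Y$ for the processes with potentials $U$ and $U'$, and condition on $S$.

\medskip\noindent{\bf Step 1.} The top level.

Let $t_i=S+i\tau$ and $\alpha_i=\E[w(X_{t_i})+w(Y_{t_i});\,X_{t_i}\neq Y_{t_i}]$. By (\ref{Shared2}) and Proposition \ref{Compare},
\[
\alpha_0\leq(1+P^U_Sw(x_0))D_S(x_0)\leq C\delta\Lambda^3.
\]
Given $(X_{t_i},Y_{t_i})=(x,y)$, the next values are sampled from $p=P^U_\tau(x,\cdot)$ and $q=P^{U'}_\tau(y,\cdot)$. Comparing both with $P^{U'}_\tau(x,\cdot)$ and using (\ref{Tau}), we find
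\[
2\|p-q\|_\TV\leq\|p-q\|_w\leq D_\tau(x)+\epsilon_0(w(x)+w(y))1_{\{x\neq y\}},\qquad2\|p-q\|_\TV\leq D_\tau(x)+2\cdot1_{\{x\neq y\}}.
\]
Thus, the right-hand side of (\ref{Shared2}) is at most
\[
\|p-q\|_w+2\|p-q\|_\TV(K_0+\epsilon_0w(x))\leq(K_0+3)\epsilon_0(w(x)+w(y))1_{\{x\neq y\}}+(K_0+2)w(x)D_\tau(x).
\]
Since $\sup_t\E w(X_t)^4\leq C$, we obtain $\alpha_{i+1}\leq\alpha_i/2+C\delta\Lambda^3$. Therefore,
\begin{align}\label{Top}
\PP(X_{t_i}\neq Y_{t_i})\leq\alpha_i\leq C\delta\Lambda^3,\qquad i\geq0.
\end{align}

\medskip\noindent{\bf Step 2.} The lower levels.

Every $s\in\N$ has level $J$ for some value of $S$, so (\ref{Top}) implies $\Delta(\{s\})\leq C\delta\Lambda^3$ for all $s$. Each $\Gamma_j^+$ has at most three points, with gaps at most $\tau$. By (\ref{Ker2}) and Proposition \ref{Compare}, $\Delta(\Gamma_j^+)\leq C\delta\Lambda^3$. Since $J\leq C\Lambda$ and $X_0=Y_0$, Proposition \ref{Scales} gives
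\begin{align}\label{Integers}
\PP\big((X_k,X_{k+1})\neq(Y_k,Y_{k+1})\big)\leq C\delta\Lambda^4,\qquad k=0,1,2,\dots.
\end{align}

\medskip\noindent{\bf Step 3.} Filling the unit intervals.

Given the values at integer times, the pieces of a solution on the intervals $[k,k+1]$ are independent, and each depends only on its endpoints. By Girsanov's theorem, each piece minus its linear interpolation has a conditional density with respect to the law of $\sqrt2$ times a Brownian bridge. We sample these pieces by Lemma \ref{Shared} on $C([0,1];\R^d)$, using for each $k$ a new Poisson process that is common to all potentials. The resulting continuous processes have the required laws.

As in the proof of Proposition \ref{Scales}, the probability that the endpoints agree and the pieces differ is at most four times the total variation distance between the two path laws on $[k,k+1]$. By (\ref{Ker2}), Girsanov's theorem and Pinsker's inequality, this distance is at most
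\[
\Delta(\{k\})+\Big(\int_k^{k+1}\E|\nabla U'(X_t)-\nabla U(X_t)|^2dt\Big)^{1/2}\leq C\delta\Lambda^3,
\]
where $\Delta(\{0\})=0$. We add (\ref{Integers}) and cover $[t,t+1]$ by two such intervals to obtain (\ref{Poly}).
\qed

\section{Lower Bounds for Co-adapted Couplings}\label{SecLower}

In this section, we prove Theorem \ref{Main3}. The potential has a closed valley of exponential length, along which the two processes diffuse at slightly different speeds. The difference of speeds keeps creating small discrepancies. A co-adapted coupling cannot reduce their mean, because the position along the valley is almost a martingale. Here, $C$ and $c$ denote positive absolute constants.

\subsection{The potentials}

Let $d=2k$, $\varepsilon=2^{-k}$ and $\delta=\varepsilon^{1/4}=2^{-d/8}$. We identify $\R^d$ with $\mathbb C^k$, write $z_j=r_je^{i\theta_j}$, and let $\varphi_j\in(-\pi,\pi]$ be $\theta_{j+1}-2\theta_j$ modulo $2\pi$, for $1\leq j<k$. Fix a smooth function $g$ on $[0,\infty)$ that is constant near $0$, is at least $1/4$ on $[0,1/2]$, and equals $(r-1)^2$ for $r\geq1/2$. Fix also a smooth $[0,1]$-valued function $\chi$ that equals $1$ on $[3/4,5/4]$ and is supported in $[1/2,3/2]$. We define
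\begin{align}\label{Valley}
F(z)=\sum_{j=1}^kg(r_j)+\sum_{j=1}^{k-1}\chi(r_j)\chi(r_{j+1})(1-\cos\varphi_j),\qquad G(z)=F((1+\delta)z).
\end{align}
The doubling of angles is borrowed from Nesterov's Chebyshev--Rosenbrock function (see \cite{GO}).

Each summand of $F$ is smooth, has a bounded Hessian, and involves at most two neighboring coordinates. Hence, $\nabla F$ is $M_0$-Lipschitz for an absolute constant $M_0$. Moreover, $\nabla F(0)=0$ and $\langle\nabla F(z),z\rangle=\sum_jr_j\partial_{r_j}F\geq|z|^2-Ck$. It follows that $F,G\in\mathcal C(1,C_0d,4M_0,0)$ for large $C_0$, and that $|\nabla G(z)-\nabla F(z)|\leq3M_0\delta|z|$. We take $M=4M_0$. It remains to prove (\ref{Separation}), and for this we may assume that $k$ is large.

Let $\pi_F(dz)\propto e^{-\beta F(z)}dz$, and let $Q_t$ be the transition operator of (\ref{LSDE}) over the time $\beta t$. This semigroup is symmetric in $L^2(\pi_F)$, with Dirichlet form $\mathcal E(u)=\int|\nabla u|^2d\pi_F$. Put
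\[
\Omega_a=\{z:\ |r_j-1|\leq a\text{ and }|\varphi_j|\leq a\text{ for all }j\}.
\]
If $C_0$ is large and $\beta\geq C_0d$, then Lemma \ref{Tube} gives
\begin{align}\label{Mass}
\pi_F(\Omega_{1/16}^c)\leq\varepsilon^2/k.
\end{align}

\subsection{The position along the valley}

On $\Omega_{1/4}$, we define the $\R/2\pi\mathbb Z$-valued function
\[
s=\theta_1+\sum_{j=1}^{k-1}2^{-j}\varphi_j.
\]
Its differential telescopes to $ds=2\varepsilon\,d\theta_k$, so $|\nabla s|\leq3\varepsilon$. The isometries $R_\vartheta z=(e^{i2^{j-1}\vartheta}z_j)_j$ preserve $r$, $\varphi$ and $F$, and they add $\vartheta$ to $\theta_1$ and to $s$.

Let $\psi$ be a product of smooth $[0,1]$-valued cutoffs of the variables $r_j-1$ and $\varphi_j$, equal to $1$ on $\Omega_{1/8}$ and supported in the interior of $\Omega_{1/4}$. Then $|\nabla\psi|^2\leq Ck$. For $l\in\N$, put
\[
e_l=\psi e^{ils},\qquad c_l(t)=\langle Q_te_l,e_l\rangle_{L^2(\pi_F)}=\|Q_{t/2}e_l\|_{L^2(\pi_F)}^2\in[0,1].
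\]
By (\ref{Mass}), we have $c_l(0)\geq1-\varepsilon^2$ and $\mathcal E(e_l)\leq C_1l^2\varepsilon^2$ for an absolute constant $C_1$.

\begin{lem}\label{Slow}
For all $l\in\N$ and $t\geq0$,
\begin{align}
&\|Q_te_l-c_l(t)e_l\|_{L^2(\pi_F)}\leq Cl\varepsilon,\label{Eigen}\\
&l^2\varepsilon^2(c_l(t)-\varepsilon^2)\leq-c_l'(t)\leq C_1l^2\varepsilon^2.\label{Decay}
\end{align}
\end{lem}

\begin{proof}
The function $u=Q_te_l$ satisfies $|u|\leq1$, $\mathcal E(u)\leq\mathcal E(e_l)$ and $u\circ R_\vartheta=e^{il\vartheta}u$. Hence, $v=e^{-ils}u$ depends only on $(r,\varphi)$ in $\Omega_{1/4}$, and $\int_{\Omega_{1/4}}|\nabla v|^2d\pi_F\leq Cl^2\varepsilon^2$. We have $\partial_{\theta_j}v=\partial_{\varphi_{j-1}}v-2\partial_{\varphi_j}v$, where undefined terms are omitted. By the triangle inequality, $|\nabla_\theta v|\geq|\nabla_\varphi v|$, and so $|\nabla_{r,\varphi}v|\leq C|\nabla v|$.

Under $\pi_F(\cdot\mid\Omega_{1/4})$, the variables $r_j$ and $\varphi_j$ are independent, with densities on their intervals proportional to $re^{-\beta(r-1)^2}$ and $e^{\beta\cos\varphi}$. The logarithms of these densities have second derivatives at most $-1/2$. Their product therefore satisfies a Poincar\'e inequality with constant $2$ \cite[Chapter 4]{BGL}. Thus, the mean $\bar v$ of $v$ satisfies $\int_{\Omega_{1/4}}|v-\bar v|^2d\pi_F\leq Cl^2\varepsilon^2$. Together with (\ref{Mass}), this gives $\|u-\bar ve_l\|_{L^2(\pi_F)}\leq Cl\varepsilon$. Taking the inner product with $e_l$ shows $|c_l(t)-\bar v|\leq Cl\varepsilon$, and (\ref{Eigen}) follows.

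Next, let $u=Q_{t/2}e_l$. Then $-c_l'(t)=\mathcal E(u)\leq\mathcal E(e_l)$. The vector field that generates $R_\vartheta$ has squared length $\sum_j4^{j-1}r_j^2\leq\varepsilon^{-2}$ on $\Omega_{1/4}$, and the derivative of $u$ along it is $ilu$. Hence, $|\nabla u|\geq l\varepsilon|u|$ on $\Omega_{1/4}$. Since $\int_{\Omega_{1/4}}|u|^2d\pi_F\geq c_l(t)-\varepsilon^2$, we obtain (\ref{Decay}).
\end{proof}

\subsection{Proof of Theorem \ref{Main3}}

Let $(X,Y)$ be co-adapted with filtration $\{\F_t\}$, and put $\tilde Y=(1+\delta)Y$. By (\ref{Valley}), $\tilde Y$ is the Langevin dynamics for $F$ run at speed $(1+\delta)^2$.

\medskip\noindent{\bf Step 1.} Choice of the scale.

Let $l=\lceil\varepsilon^{-1/2}\rceil$, $h=(16C_1l^2\varepsilon^2)^{-1}$ and $h'=(1+\delta)^2h\leq4h$. For $t\leq4h$, the upper bound in (\ref{Decay}) gives $c_l(t)-\varepsilon^2\geq1/2$ and $1-c_1(t)\leq2\varepsilon$. The lower bound in (\ref{Decay}) then yields
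\begin{align}\label{Alpha}
\alpha:=\frac{c_l(h)-c_l(h')}l\geq\frac{(h'-h)l\varepsilon^2}2\geq\frac\delta{16C_1l}\geq c\,\varepsilon^{3/4}.
\end{align}
Let $\zeta=e^{is}$ on $\Omega_{1/8}$ and $\zeta=1$ elsewhere, and define the bounded function
\[
\Theta=\sum_{t\in\{h,h'\}}\Big(|Q_t\zeta-\zeta|+\frac1l\,|Q_t(\zeta^l)-c_l(t)\zeta^l|\Big).
\]
We have $\zeta=e_1$ and $\zeta^l=e_l$ on $\Omega_{1/8}$. Therefore, (\ref{Mass}), (\ref{Eigen}) and the bound on $1-c_1(t)$ imply $\int\Theta\,d\pi_F\leq C\varepsilon$.

\medskip\noindent{\bf Step 2.} Growth of the mean discrepancy.

Put $Z_t=|\zeta(X_t)-\zeta(\tilde Y_t)|\in[0,2]$ and $\Theta_t=\Theta(X_t)+\Theta(\tilde Y_t)$. Co-adaptedness and Jensen's inequality give
\[
\E[Z_{t+\beta h}\mid\F_t]\geq|Q_h\zeta(X_t)-Q_{h'}\zeta(\tilde Y_t)|\geq Z_t-\Theta_t.
\]
Since $|\zeta|=1$, we have $|\zeta(x)^l-\zeta(y)^l|\leq l|\zeta(x)-\zeta(y)|$. Hence, in the same way,
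\[
\E[Z_{t+\beta h}\mid\F_t]\geq\frac1l\big|c_l(h)\zeta(X_t)^l-c_l(h')\zeta(\tilde Y_t)^l\big|-\Theta_t\geq\alpha-\Theta_t.
\]
Taking the larger of the two lower bounds, we obtain
\[
\E Z_{t+\beta h}-\E Z_t\geq\E(\alpha-Z_t)_+-\E\Theta_t.
\]
We average over $t\in[0,T]$ and let $T\to\infty$. The left-hand side tends to $0$ because $Z$ is bounded. By Lemma \ref{Mixing}, the laws of $X_t$ and $\tilde Y_t$ converge to $\pi_F$ in total variation, so $\lim_t\E\Theta_t\leq C\varepsilon$. With (\ref{Alpha}), this gives
\begin{align}\label{Far}
\limsup_{T\to\infty}\frac1T\int_0^T\PP(Z_t\leq\alpha/2)\,dt\leq\frac{C\varepsilon}\alpha\leq C\varepsilon^{1/4}.
\end{align}

\medskip\noindent{\bf Step 3.} Return to the Euclidean distance.

Suppose that $X_t\in\Omega_{1/16}$ and $|X_t-Y_t|\leq1/200$. For large $k$, every complex coordinate of $X_t-\tilde Y_t$ has modulus at most $1/100$. Along the segment from $X_t$ to $\tilde Y_t$, each $r_j$ then changes by at most $1/100$ and each $\theta_j$ by at most $1/80$. The segment therefore lies in $\Omega_{1/8}$, and $ds=2\varepsilon\,d\theta_k$ gives $Z_t\leq\varepsilon\leq\alpha/2$. Now (\ref{Separation}) follows from (\ref{Far}) and (\ref{Mass}).
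\qed

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Estimates for dissipative diffusions}\label{AppLangevin}

In this subsection, $\nabla U$ is $M$-Lipschitz, $U$ satisfies (\ref{ClassU}), and $P_t=P^U_t$.

\begin{lem}\label{Moments}
Let $a=m/4$ and $\Psi(x)=e^{a|x|^2}$. For $t\geq0$ and $q\geq1$,
\begin{gather*}
P_tw\leq e^{-2mt}w+K_0,\qquad P_t\Psi\leq e^{C\Lambda w},\qquad\pi_U(\Psi)\leq e^{C\Lambda},\\
(P_tw^q)^{1/q}\leq C(w+q/\Lambda),\qquad\|w\|_{L^q(\pi_U)}\leq C(1+q/\Lambda).
\end{gather*}
\end{lem}

\begin{proof}
The first bound follows from $Lw\leq4-2m(w-1)$. Distinguishing whether $m|x|^2\geq5\Lambda$ or not, we also have
\[
L\Psi\leq a(4\Lambda-m|x|^2)\Psi\leq-a\Psi+5a\Lambda e^{5\Lambda/4}.
\]
Thus, $P_t\Psi\leq e^{-at}\Psi+5\Lambda e^{5\Lambda/4}$, which gives the second bound. For the third, use $\pi_U(\Psi\wedge R)\leq\pi_U((P_t\Psi)\wedge R)$, and let $t\to\infty$ and then $R\to\infty$. Finally, $\E e^Z\leq e^B$ implies $\PP(Z>B+r)\leq e^{-r}$, and hence $\|(Z-B)_+\|_{L^q}\leq q$. This gives the last two bounds.
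\end{proof}

The next proof follows the argument of \cite{HM}.

\begin{lem}\label{Mixing}
For $n\in\N$ and $x,y\in\R^d$,
\[
\|P_n(x,\cdot)-P_n(y,\cdot)\|_w\leq e^{C\Lambda}(1-e^{-C\Lambda})^n(w(x)+w(y)).
\]
\end{lem}

\begin{proof}
If $X$ starts at $x$, then $X_t+(1-t)(y-x)$, $0\leq t\leq1$, starts at $y$ and ends at $X_1$. It solves the same SDE with an additional drift bounded by $(M+1)|x-y|$. By Girsanov's theorem, the relative entropy $H$ of $P_1(x,\cdot)$ with respect to $P_1(y,\cdot)$ is at most $C|x-y|^2$. The Bretagnolle--Huber inequality bounds their total variation distance by $1-e^{-H}/2$.

Put $\lambda=e^{-2m}$, $\Sigma=w(x)+w(y)$ and $\Sigma_0=4K_0/(1-\lambda)$. If $\Sigma\leq\Sigma_0$, the above distance is at most $1-\alpha$ with $\alpha=e^{-C\Lambda}$. Let $\theta=\alpha/(4K_0)$ and $\varrho(x,y)=(1+\theta\Sigma)1_{\{x\neq y\}}$. For $x\neq y$, a maximal coupling of $P_1(x,\cdot)$ and $P_1(y,\cdot)$ satisfies
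\[
\E\varrho\leq\|P_1(x,\cdot)-P_1(y,\cdot)\|_\TV+\theta(\lambda\Sigma+2K_0)\leq\begin{cases}1-\alpha/2+\theta\lambda\Sigma,&\Sigma\leq\Sigma_0,\\1+\theta(1+\lambda)\Sigma/2,&\Sigma>\Sigma_0.\end{cases}
\]
Both expressions are at most $(1-c\alpha)\varrho(x,y)$. We iterate this coupling $n$ times and use $\|P_n(x,\cdot)-P_n(y,\cdot)\|_w\leq\theta^{-1}\E\varrho(X_n,Y_n)$.
\end{proof}

\begin{lem}\label{Density}
Let $U$ be smooth, and let $\rho_1$ be the density of $P_1(x,\cdot)$ with respect to $\pi_U$. Then $\|\rho_1\|_{L^2(\pi_U)}\leq e^{C\Lambda w(x)}$.
\end{lem}

\begin{proof}
Let $p_t(x,y)$ and $\pi_U(y)$ denote Lebesgue densities. By symmetry, $\|\rho_1\|_{L^2(\pi_U)}^2=p_2(x,x)/\pi_U(x)$. By Girsanov's theorem and Ito's formula, the path law on $[0,2]$ has density
\[
\exp\Big(\frac{U(x)-U(B_2)}2+\int_0^2\Big(\frac12\operatorname{tr}\nabla^2U-\frac14|\nabla U|^2\Big)(B_t)\,dt\Big)
\]
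with respect to the law of $B=x+\sqrt2W$. Since $\operatorname{tr}\nabla^2U\leq Md$, we get $p_2(x,x)\leq e^{Md}$. By Lemma \ref{Moments}, the ball $\{|y|^2\leq C\Lambda\}$ has $\pi_U$-measure at least $1/2$. Its volume is at most $\int e^{C\Lambda-|y|^2}dy\leq e^{C'\Lambda}$, and $|U(x)-U(y)|\leq C\Lambda w(x)$ on it. Hence, $\pi_U(x)\geq e^{-C\Lambda w(x)}$.
\end{proof}

\begin{lem}\label{Stein}
For $2\leq q<\infty$ and $t>0$, we have $\|LP_tf\|_{L^q(\pi_U)}\leq(q/t)\|f\|_{L^q(\pi_U)}$.
\end{lem}

\begin{proof}
By Stein's theorem \cite[Chapter III, Theorem 1 and its proof]{St}, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^q$ on the sector $|\arg z|<\frac\pi2(1-|1-2/q|)=\pi/q$. The open disc with center $t$ and radius $t\sin(\pi/q)\geq2t/q$ lies in this sector. Cauchy's estimate for the derivative proves the claim.
\end{proof}

\subsection{Concentration on the valley}

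\begin{lem}\label{Tube}
For $F$ in (\ref{Valley}) and $\beta\geq1$, we have $\pi_F(\Omega_{1/16}^c)\leq Ck\beta^{3/2}e^{-c\beta}$, with absolute constants $C,c>0$.
\end{lem}

\begin{proof}
The map $\theta\mapsto(\theta_1,\varphi)$ is a measure-preserving automorphism of the torus. In the coordinates $(r,\theta_1,\varphi)$, the density of $\pi_F$ is therefore proportional to
\[
\prod_{j=1}^kr_je^{-\beta g(r_j)}\prod_{j=1}^{k-1}e^{-\beta\chi(r_j)\chi(r_{j+1})(1-\cos\varphi_j)}.
\]
Integrating out $\varphi_j$ produces a factor between $c\beta^{-1/2}$ and $2\pi$, and at most two such factors depend on a given radius. Hence, conditionally on the other radii, the probability of $|r_j-1|>1/16$ is at most
\[
C\beta\,\frac{\int_{|r-1|>1/16}re^{-\beta g(r)}dr}{\int_0^\infty re^{-\beta g(r)}dr}\leq C\beta^{3/2}e^{-c\beta}.
\]
Given radii that are all within $1/16$ of $1$, each $\varphi_j$ has density proportional to $e^{\beta\cos\varphi}$. Thus, $|\varphi_j|>1/16$ has conditional probability at most $C\beta^{1/2}e^{-c\beta}$. A union bound completes the proof.
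\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
\bibitem{KR} V. S. Anil Kumar and H. Ramesh. Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures Algorithms}, 18, 2001.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BK} K. Burdzy and W. S. Kendall. Efficient Markovian couplings: examples and counterexamples. \emph{Ann. Appl. Probab.}, 10, 2000.
\bibitem{CQHZ} Z.-Q. Chen, Z. Qian, Y. Hu, and W. Zheng. Stability and approximations of symmetric diffusion semigroups and kernels. \emph{J. Funct. Anal.}, 152, 1998.
\bibitem{Eb} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{EGZ} A. Eberle, A. Guillin, and R. Zimmer. Quantitative Harris-type theorems for diffusions and McKean--Vlasov processes. \emph{Trans. Amer. Math. Soc.}, 371, 2019.
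\bibitem{EZ} A. Eberle and R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55, 2019.
\bibitem{El} M. H. Ellis. The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining. \emph{Israel J. Math.}, 24, 1976.
\bibitem{FR} T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. arXiv:2111.12876, 2021.
\bibitem{GO} M. G\"urb\"uzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev--Rosenbrock functions. \emph{Nonlinear Anal.}, 75, 2012.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{Harel} I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.
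\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 49, 2002.
\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32, 1975.
\bibitem{KY} S. Kumabe and Y. Yoshida. Average sensitivity of dynamic programming. In \emph{SODA}, 2022.
\bibitem{LA} C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14, 1986.
\bibitem{Ma} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24, 1996.
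\bibitem{Mou} W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. In \emph{COLT}, 2018.
\bibitem{OMN} K. O'Connor, K. McGoff, and A. B. Nobel. Optimal transport for stationary Markov chains via policy iteration. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{RRT} M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.
\bibitem{St} E. M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{Su} K. Suzuki. Weak convergence of approximate reflection coupling and its application to non-convex optimization. arXiv preprint, May 2022.
\bibitem{Zhu} L. Zhu, M. G\"urb\"uzbalaban, A. Raj, and U. \c Sim\c sekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. arXiv:2305.12056, 2023.
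\end{thebibliography}

\end{document}
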